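\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{pf}{\par\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}

\title{Rate-Splitting Achieves the Capacity of a Secondary Link in a Multiple Access Primary Network with Gaussian Random Codebooks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The exact capacity is determined for a secondary link that shares a Gaussian channel with a primary multiple access network using long Gaussian random codebooks. The primary rates are positive and lie strictly inside the region that the primary network supports on its own. The number of primary users, the numbers of antennas and the constant channel gains are arbitrary. The secondary transmitter does not know the primary messages. It may use any code, designed after seeing the primary codebooks and spanning any number of primary frames. Both receivers know all codebooks and may use any decoder. It is shown that, subject to keeping the primary messages decodable, no secondary code does better than splitting the message into two Gaussian layers. For two single-antenna primary users, the achievable region of Tadrous and Nafie becomes optimal in this sense once the option of decoding both primary signals is added. It also follows that, in the two-user Gaussian interference channel, Gaussian Han--Kobayashi coding cannot be improved by redesigning one encoder while the other keeps a Gaussian superposition code whose layers satisfy the same assumptions.
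\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{secondary} link that enters a licensed band usually finds the primary transmitters already in operation. It can learn their codebooks and adapt its own code to them, but it cannot ask them to encode differently. The basic question is how fast it can then communicate while the primary messages remain decodable.

Tadrous and Nafie \cite{TN} studied this question for a primary multiple access channel (MAC) with two users. In their scheme the primary users keep ordinary random codebooks. Only the secondary transmitter splits its rate, as in \cite{HK}, into a public layer that the primary receiver decodes and a private layer that it treats as noise. They derived achievable regions and found when splitting enlarges them. No converse was given. It was therefore left open whether the secondary link could gain from more layers, non-Gaussian signals, coding across antennas and time, or a codebook fitted to the particular primary codewords.

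In this paper we answer the question for the Gaussian channel. We assume throughout that the $K$ primary users have independent Gaussian random codebooks whose length tends to infinity, at positive rates strictly inside their interference-free MAC region. Under this assumption we:
\begin{itemize}
\item Give a single-letter formula for the largest secondary rate over \emph{all} secondary codes, for all channel gains and any numbers of antennas. Two Gaussian layers attain it for every $K$ (Theorem~\ref{th:main}).
\item Show that, for single antennas and positive gains, the three regions of \cite{TN} together with one further region give the exact tradeoff between the secondary rate and the primary sum rate. The conditions of \cite{TN} under which splitting is unnecessary remain sufficient against all codes (Corollaries~\ref{cor:scalar} and~\ref{cor:region}).
\item Show that a sender in the two-user Gaussian interference channel cannot leave the Gaussian Han--Kobayashi region while the other sender uses a Gaussian superposition code, even with periodic power control (Corollary~\ref{cor:HK}). The recent counterexample to the optimality of that region \cite{Wyd} changes the inputs of both senders.
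\end{itemize}

The closest earlier converses restrict every encoder. Optimal rates are known when all senders use Gaussian point-to-point codes \cite{MK,BET}, and when all use random superposition ensembles \cite{BEK}. A second line of work leaves one encoder free but replaces the primary network by a constraint on mutual information \cite{BE} or on estimation error \cite{BS} at a side receiver. Gaussian superposition is optimal for those problems, which involve neither primary messages to be decoded nor primary interference at the secondary receiver. The case of one single-antenna primary user at its maximal rate is treated in \cite{BPS,PW}. A secondary capacity relative to a fixed primary encoder is studied in \cite{Huang}, and \cite{JV} treats a secondary transmitter that knows the primary message. When all encoders may be optimized, the present network has been solved under strong interference \cite{CS}, and its sum capacity has been approximated in some weak interference regimes \cite{GCDS}. That unrestricted problem contains the two-user interference channel, and we do not solve it.

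Our converse has two steps. A Fourier estimate first replaces the primary codewords by Gaussian noise, simultaneously for all secondary codes. An extremal inequality then replaces the secondary code by a Gaussian one. This inequality builds on those of \cite{LV,LLPS}; see also \cite{CHW}. In \cite{LLPS} the channels with positive weight must be totally ordered by degradedness. Here each receiver contributes one channel for every subset of primary users, and with several antennas these channels need not be ordered.

Section~\ref{sec:model} defines the channel and the codes. Section~\ref{sec:cap} establishes the capacity, Section~\ref{sec:scalar} specializes it to single antennas, and Section~\ref{sec:conc} concludes. The longer proofs are in the appendices.

\section{Channel Model}
\label{sec:model}
Signals are real and logarithms are natural. The symbol $\preceq$ denotes the positive semidefinite order. We write $\K=\{1,\dots,K\}$, $A^c=\K\setminus A$ and $R(A)=\sum_{i\in A}R_i$.

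\subsection{Basic Channel and Primary Codes}
In each channel use the primary receiver ($a=p$) and the secondary receiver ($a=s$) observe
\begin{equation}
y_a=\sum_{i\in\K}H_{ai}x_i+H_ax_s+z_a\in\mathbb{R}^{r_a}.
\end{equation}
Here $x_i$ is the input vector of primary user $i$, and $x_s\in\mathbb{R}^d$ is the secondary input. The channel matrices are fixed and known to all nodes. The noise $z_a$ is standard Gaussian, independent over time and independent of the inputs.

Primary user $i$ has a fixed covariance $\Sigma_i\succeq0$ and a fixed rate $R_i>0$. Its codebook has $M_i=\lceil e^{nR_i}\rceil$ codewords of length $n$, with all symbols drawn independently from $\mathcal{N}(0,\Sigma_i)$. The $K$ codebooks, denoted together by $\mathcal{C}$, are drawn independently and then kept fixed. In each \emph{frame} of $n$ channel uses, every primary user sends a new independent uniform message.

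For $A\subseteq\K$ and a $d\times d$ matrix $V\succeq0$, define
\begin{align}
N_a(A)&=I+\sum_{i\in A}H_{ai}\Sigma_iH_{ai}^T,\\
f_a(A,V)&=\tfrac12\log\det\big(N_a(A)+H_aVH_a^T\big)-R(A),\\
\phi_a(V)&=\min_{A\subseteq\K}f_a(A,V).
\end{align}
We assume that the primary rates lie strictly inside their MAC region when the secondary link is silent:
\begin{equation}
\label{eq:inside}
f_p(A,0)>0\quad\text{for all }A\neq\emptyset.
\end{equation}

For $N\succ0$ and $N',N''\succeq0$ we have the standard inequality
\begin{equation}
\label{eq:logdet}
\log\det(N+N')+\log\det(N+N'')\ge\log\det(N+N'+N'')+\log\det N.
\end{equation}
It shows that $f_a(\cdot,V)$ is submodular and that $f_a(A,V)-f_a(\emptyset,V)$ is nonincreasing in $V$. It also gives $f_a(A,V)+f_a(B,V')\ge f_a(A\cup B,V+V')+f_a(A\cap B,0)$, and hence
\begin{equation}
\label{eq:subadd}
\phi_a(V)+\phi_a(V')\ge\phi_a(V+V')+\phi_a(0).
\end{equation}

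\subsection{Secondary Codes}
Fix a secondary power $P_s>0$. An $(L,M_s,\epsilon)$ \emph{code for} $\mathcal{C}$ extends over $L$ frames and consists of:
\begin{enumerate}
\item A list of $M_s$ codewords of length $nL$, whose average energy is at most $nLP_s$. The secondary message selects one of them uniformly, independently of the primary messages.
\item A secondary decoder that recovers the secondary message with error probability at most $\epsilon$.
\item A primary decoder that estimates the $K$ primary messages of every frame. Its frame error probability, averaged over the $L$ frames, is at most $\epsilon$.
\end{enumerate}
The rate is $R_s=(\log M_s)/(nL)$. Each decoder may use all $nL$ of its outputs. The number $L$, the codewords and the decoders may depend on $\mathcal{C}$ in any way.

\subsection{Rate-Splitting Codes}
Let $0\preceq V\preceq P$ with $\tr P\le P_s$. A \emph{rate-splitting code} has $L=1$ and sends $U+W$. The private codeword $U$ comes from a Gaussian codebook of covariance $V$ and rate $S$. The public codeword $W$ comes from an independent Gaussian codebook of covariance $P-V$ and rate $T$. The primary receiver treats $U$ as noise and decodes everything else. The secondary receiver treats a set $B_0$ of primary users as noise and decodes everything else.

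\begin{lemma}
\label{lem:RS}
Suppose that for all $A\subseteq\K$ and all $B$ with $B_0\subseteq B\subseteq\K$,
\begin{align}
0&<f_p(A,V)-f_p(\emptyset,V)\qquad(A\ne\emptyset),\label{eq:p1}\\
T&<f_p(A,P)-f_p(\emptyset,V),\label{eq:p2}\\
0&<f_s(B,0)-f_s(B_0,0)\qquad(B\ne B_0),\label{eq:s1}\\
S&<f_s(B,V)-f_s(B_0,0),\label{eq:s2}\\
T&<f_s(B,P-V)-f_s(B_0,0),\label{eq:s3}\\
S+T&<f_s(B,P)-f_s(B_0,0).\label{eq:s4}
\end{align}
If $S=0$ or $T=0$, the inequalities containing that rate are omitted. Then for every $\epsilon>0$, with probability tending to one as $n\to\infty$, there is a rate-splitting $(1,M_s,\epsilon)$ code for $\mathcal{C}$ of rate at least $S+T$.
\end{lemma}
\begin{pf}
By scaling $V$ and $P$ slightly we may assume $\tr P<P_s$. Averaged over all codebooks, the signals that a receiver does not decode are memoryless Gaussian noise. Inequalities \eqref{eq:p1}--\eqref{eq:p2} and \eqref{eq:s1}--\eqref{eq:s4} are the conditions of the MAC coding theorem \cite{EK} at the two receivers. A layer of rate zero has one codeword and causes no error event. Both error probabilities therefore tend to zero in mean. The average secondary energy divided by $n$ tends to $\tr P$ in mean. Markov's inequality completes the proof.
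\end{pf}

\section{Capacity of the Secondary Link}
\label{sec:cap}
Call $(V,P)$ \emph{admissible} if $0\preceq V\preceq P$, $\tr P\le P_s$ and
\begin{equation}
\label{eq:adm}
f_p(A,V)\ge f_p(\emptyset,V)\quad\text{for all }A\subseteq\K.
\end{equation}
Condition \eqref{eq:adm} says that the primary network tolerates a Gaussian secondary input of covariance $V$ as noise. Define
\begin{equation}
\label{eq:C}
C=\max_{(V,P)\text{ admissible}}\ \min\big\{\phi_s(P),\ \phi_s(V)+\phi_p(P)-\phi_p(V)\big\}-\phi_s(0).
\end{equation}

\begin{theorem}
\label{th:main}
Consider the model of Section~\ref{sec:model}, with Gaussian random primary codebooks whose rates satisfy \eqref{eq:inside}. For every $\eta>0$ there is $\epsilon_0>0$ such that, for each fixed $\epsilon\in(0,\epsilon_0]$, the following hold with probability tending to one as $n\to\infty$.
\begin{enumerate}
\item[(a)] There is a rate-splitting $(1,M_s,\epsilon)$ code for $\mathcal{C}$ of rate at least $C-\eta$.
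\item[(b)] For all $L\ge1$, every $(L,M_s,\epsilon)$ code for $\mathcal{C}$ has rate at most $C+\eta$.
\end{enumerate}
\end{theorem}

We call $C$ the capacity of the secondary link. The code in (a) is drawn independently of $\mathcal{C}$, whereas the code in (b) is chosen after $\mathcal{C}$ is known. Thus fitting the secondary codewords to the primary ones gains no rate.

\subsection{Achievability}
\label{sub:ach}
Let $(V,P)$ be admissible, so that $\phi_p(V)=f_p(\emptyset,V)$. From now on, unless stated otherwise, $B_0$ is a minimizer of $f_s(\cdot,0)$ that is maximal under inclusion. Then \eqref{eq:s1} holds. Put
\begin{equation}
\label{eq:ST}
S_0=\phi_s(V)-\phi_s(0),\qquad T_0=\min_{a\in\{p,s\}}\big[\phi_a(P)-\phi_a(V)\big].
\end{equation}
These rates are nonnegative, and their sum is the objective in \eqref{eq:C}. They satisfy \eqref{eq:p1}--\eqref{eq:s4} with $\le$ in place of $<$. For \eqref{eq:s3} this follows from \eqref{eq:subadd}, and the other cases follow from the definitions.

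To make \eqref{eq:p1} strict, fix $A\neq\emptyset$ and consider $t\mapsto f_p(A,tV)-f_p(\emptyset,tV)$ on $[0,1]$. This function is analytic and nonincreasing. It is nonnegative at $1$, and positive at $0$ by \eqref{eq:inside}. If it vanished at some $t<1$, it would vanish on $[t,1]$ and hence everywhere. So $(tV,tP)$ satisfies \eqref{eq:p1} for every $t<1$. Apply Lemma~\ref{lem:RS} to this pair, with its rates \eqref{eq:ST} multiplied by $t$. Taking $t$ close to $1$ proves (a).

\subsection{Replacing the Primary Codewords}
Let $\bc_{ai}\in\mathbb{R}^{nr_a}$ be the contribution of user $i$ to one frame at receiver $a$. Given $\mathcal{C}$, it is uniform on a list of $M_i$ points. Let $\bg_{ai}$ be the contribution that independent $\mathcal{N}(0,\Sigma_i)$ symbols would make. For a random vector $\bv$ we write $\widehat{\bv}(\xi)$ for its characteristic function. The letter $\bz$ denotes an independent standard Gaussian vector.

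\begin{lemma}
\label{lem:typ}
With probability tending to one, $\mathcal{C}$ has the following properties for all $a$ and $i$, where all quantities are computed with $\mathcal{C}$ fixed:
\begin{align}
\E\|\bc_{ai}\|^2&\le n^2,\label{eq:T1}\\
\sup_\xi\,|\widehat{\bc}_{ai}(\xi)-\widehat{\bg}_{ai}(\xi)|^2\,e^{-\|\xi\|^2/(nr_a+1)}&\le n^5/M_i,\label{eq:T2}\\
h\Big(\sum_{i\in\K}\bc_{si}+\bz\Big)-h(\bz)&\ge n\big[\phi_s(0)+R(\K)\big]-n^{3/4}.\label{eq:T3}
\end{align}
\end{lemma}
\begin{pf}
See Appendix~\ref{app:typ}.
\end{pf}

The converse uses nothing about $\mathcal{C}$ beyond these three properties. The next lemma turns \eqref{eq:T2} into an entropy bound that holds for every interfering signal.

\begin{lemma}
\label{lem:rep}
Let $\bc$ be uniform on a list of $M$ points of $\mathbb{R}^m$, and let $\bg$ be Gaussian. Suppose that for some $\kappa>0$,
\[
\sup_\xi|\widehat{\bc}(\xi)-\widehat{\bg}(\xi)|^2e^{-\|\xi\|^2/(m+1)}\le\kappa/M.
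\]
If $(\bv,\Omega)$, $\bc$, $\bg$ and $\bz$ are independent and $\E\|\bv\|^2<\infty$, then
\[
h(\bv+\bc+\bz\,|\,\Omega)\le h(\bv+\bg+\bz\,|\,\Omega)+\log(1+\kappa)+2\log\big(1+2m+\E\|\bv\|^2\big)+5.
\]
\end{lemma}
\begin{pf}
See Appendix~\ref{app:rep}.
\end{pf}

\subsection{Replacing the Secondary Code}
Let $X=(X_1,\dots,X_{\bar n})$, with $X_t\in\mathbb{R}^d$, be any random sequence taking finitely many values. Put $P_X=\bar n^{-1}\sum_t\E[X_tX_t^T]$. For $Q\succeq0$ define
\[
I_X(Q)=\frac1{\bar n}I\Big(X;\,(Q^{1/2}X_t+Z_t)_{t\le\bar n}\Big),\qquad\psi_V(Q)=\tfrac12\log\det(I+VQ),
\]
where the $Z_t$ are independent standard Gaussian vectors. With $Q_a(A)=H_a^TN_a(A)^{-1}H_a$ we have $f_a(A,V)=f_a(A,0)+\psi_V(Q_a(A))$. The corresponding quantity for $X$ is
\[
\tilde f_a(A)=f_a(A,0)+I_X(Q_a(A)).
\]
Gaussian inputs maximize mutual information under a covariance constraint, so
\begin{equation}
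\label{eq:maxent}
\tilde f_a(A)\le f_a(A,P_X).
\end{equation}
We also need to bound differences of these quantities, all by the same Gaussian input.

\begin{theorem}
\label{th:ext}
For every such $X$ there is a matrix $V$, with $0\preceq V\preceq P_X$, such that
\begin{align}
f_p(A,V)-f_p(\emptyset,V)&\ge\tilde f_p(A)-\tilde f_p(\emptyset)\quad\text{for all }A\subseteq\K,\label{eq:e1}\\
\phi_s(V)-f_p(\emptyset,V)&\ge\min_{B\subseteq\K}\tilde f_s(B)-\tilde f_p(\emptyset).\label{eq:e2}
\end{align}
\end{theorem}
\begin{pf}
See Appendix~\ref{app:ext}.
\end{pf}

\subsection{Converse}
\label{sub:conv}
Fix $\mathcal{C}$ satisfying \eqref{eq:T1}--\eqref{eq:T3}, and an $(L,M_s,\epsilon)$ code for it. Let $X$ be the transmitted secondary codeword, $\bar n=nL$ and $P=P_X$. Then $\tr P\le P_s$. Below, $o(1)$ tends to zero as $n\to\infty$, uniformly in $\mathcal{C}$, $L$ and the code.

Let $\by_a(A)$ be the whole sequence at receiver $a$ with the signals of the primary users outside $A$ removed. Let $\bz_a$ be its noise sequence. We claim that
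\begin{equation}
\label{eq:hyb}
h(\by_a(A))-h(\bz_a)\le\bar n\big[\tilde f_a(A)+R(A)+o(1)\big],
\end{equation}
with equality and no error term when $A=\emptyset$.

To prove this, replace the codewords of the users in $A$ by independent Gaussian sequences, one user and one frame at a time. When a codeword in frame $\ell$ is replaced, let $\Omega$ be the current outputs of all other frames, and let $\bv$ be the sum of the other signals in frame $\ell$. The replacement leaves $h(\Omega)$ unchanged. By the chain rule, Lemma~\ref{lem:rep} with $\kappa=n^5$ therefore bounds the resulting decrease in total entropy. If $\mathcal{E}_\ell$ is the mean secondary energy in frame $\ell$, then \eqref{eq:T1} gives $\E\|\bv\|^2=O(n^2+\mathcal{E}_\ell)$. Since $\sum_\ell\mathcal{E}_\ell\le nLP_s$ and the logarithm is concave, the at most $KL$ replacements cost $O(L\log n)$ in total. At the end, $X$ is observed in memoryless Gaussian noise of covariance $N_a(A)$. The entropy of this observation is $h(\bz_a)+\bar n[\frac12\log\det N_a(A)+I_X(Q_a(A))]$, which proves \eqref{eq:hyb}.

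Give the primary receiver the messages of the users outside $A$. Fano's inequality, applied to each frame, yields
\[
(1-\epsilon)\bar nR(A)-L\log2\le h(\by_p(A))-h(\by_p(\emptyset)).
\]
At the secondary receiver it yields, for every $B\subseteq\K$,
\begin{align*}
(1-\epsilon)\bar nR_s-\log2&\le h(\by_s(\K))-h(\by_s(\K)\,|\,X)\\
&\le L\sum_{i\notin B}\log M_i+h(\by_s(B))-L\,h\Big(\sum_{i\in\K}\bc_{si}+\bz\Big).
\end{align*}
Put $\delta=\epsilon(1+R(\K))$ and $\rho=(1-\epsilon)R_s+\phi_s(0)$. Using \eqref{eq:hyb} and \eqref{eq:T3}, we obtain for all large $n$ and all $A,B$,
\begin{equation}
\label{eq:fano}
\tilde f_p(A)-\tilde f_p(\emptyset)\ge-\delta,\qquad\tilde f_s(B)\ge\rho-\delta.
\end{equation}
By \eqref{eq:maxent}, these imply $\tilde f_p(\emptyset)\le\phi_p(P)+\delta$ and $\rho\le\phi_s(P)+\delta$.

Now take $V$ from Theorem~\ref{th:ext}. By \eqref{eq:e1} and \eqref{eq:fano}, $f_p(A,V)\ge f_p(\emptyset,V)-\delta$ for all $A$. By \eqref{eq:e2},
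\[
\phi_s(V)-\phi_p(V)\ge\phi_s(V)-f_p(\emptyset,V)\ge\rho-\phi_p(P)-2\delta.
\]
Hence $(1-\epsilon)R_s\le C(\delta)+2\delta$, where $C(\delta)$ is \eqref{eq:C} with the right side of \eqref{eq:adm} lowered by $\delta$. The objective is continuous and the feasible sets are compact and nested, so $C(\delta)\to C$ as $\delta\downarrow0$. A sufficiently small $\epsilon_0$ gives (b), and Theorem~\ref{th:main} is proved.

The following addition covers parallel channels and time sharing.

\begin{proposition}
\label{prop:block}
Suppose that the channel consists of parallel subchannels, so that all channel matrices and all $\Sigma_i$ are block diagonal with one block per subchannel. Then the maximum in \eqref{eq:C} may be restricted to block diagonal $V$ and $P$.
\end{proposition}
\begin{pf}
See the end of Appendix~\ref{app:ext}.
\end{pf}

\section{Single-Antenna Gaussian Channel}
\label{sec:scalar}
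We now use the notation of \cite{TN} with unit noise power: $H_{ai}=\sqrt{g_i^a}$, $H_a=\sqrt{g_s^a}$ and $\Sigma_i=P_i$. Let $\gamma_a(A)=\sum_{i\in A}g_i^aP_i$, and assume $g_s^p>0$. The largest admissible private power is
\[
\bar V=\min\left\{P_s,\ \frac1{g_s^p}\min_{A\ne\emptyset}\Big(\frac{\gamma_p(A)}{e^{2R(A)}-1}-1\Big)\right\}.
\]

\subsection{The Optimal Split}
\begin{corollary}
\label{cor:scalar}
Under the assumptions of Theorem~\ref{th:main}, the single-antenna capacity is
\[
C=\min\Big\{\phi_s(P_s),\ \phi_p(P_s)+\max_{0\le V\le\bar V}\min_{B\subseteq\K}\Big[\tfrac12\log\frac{1+\gamma_s(B)+g_s^sV}{1+g_s^pV}-R(B)\Big]\Big\}-\phi_s(0).
\]
If $g_s^s\le g_s^p(1+\gamma_s(B_0))$, then $V=0$ is optimal, so a single public layer achieves capacity. If $g_s^s\ge g_s^p(1+\gamma_s(\K))$, then $V=\bar V$ is optimal.
\end{corollary}
\begin{pf}
The objective in \eqref{eq:C} is nondecreasing in $P$, and $\phi_p(V)=\frac12\log(1+g_s^pV)$ on $[0,\bar V]$. This gives the formula. Under the first condition, the term $B=B_0$ is nonincreasing in $V$ and is the smallest term at $V=0$. Under the second condition, all terms are nondecreasing.
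\end{pf}

For $K=2$, the first condition with $B_0=\{1,2\}$ or $B_0=\{j\}$ is the condition of Theorem~7 or Theorem~8 of \cite{TN}, respectively. There it compares rate-splitting codes with one another. Here it gives optimality among all secondary codes.

As an example in which both layers are used, take $K=2$, $g_i^pP_i=6$, $g_i^s=0$, $R_i=\frac12\log2$, $g_s^p=1$, $g_s^s=5$ and $P_s=19$. Then $\bar V=3$ and $\phi_p(P_s)=\frac12\log8$, so $C=\frac12\log32$, or $2.5$ bits. A private layer alone gives $2$ bits, and a public layer alone gives $1.5$ bits.

\subsection{On Decoding the Primary Signals}
Fix the gains and powers, and let the primary rates vary. Let $\mathcal{R}^*$ be the closure of the set of pairs $(R_s,R(\K))$ for which the primary rates are positive, \eqref{eq:inside} holds and $0\le R_s\le C$. For an arbitrary $B_0\subseteq\K$, let $\mathcal{R}(B_0)$ be the set of pairs $(S+T,R(\K))$ obtained from nonnegative rates that satisfy the non-strict form of \eqref{eq:p1}--\eqref{eq:s4}, with $P=P_s$ and some $V\in[0,P_s]$.

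\begin{corollary}
\label{cor:region}
If all gains and powers are positive, then $\mathcal{R}^*=\bigcup_{B_0\subseteq\K}\mathcal{R}(B_0)$. For $K=2$ this reads
\[
\mathcal{R}^*=\mathcal{R}^o_g\cup\mathcal{R}^r_{1g}\cup\mathcal{R}^r_{2g}\cup\mathcal{R}(\emptyset),
\]
where the first three regions are those of \cite{TN}.
\end{corollary}
\begin{pf}
Each $\mathcal{R}(B_0)$ is compact and is preserved when rates are lowered. The rates \eqref{eq:ST} therefore show that $\mathcal{R}^*$ lies in the union.

For the reverse inclusion, fix $B_0$ and $V$. Drop a layer if its power is zero, since its rate is then zero. Small positive values of the remaining rates satisfy the remaining inequalities strictly. By convexity, positive strict solutions are dense among all solutions. They satisfy \eqref{eq:inside} because of \eqref{eq:p1}. They satisfy $S+T\le C$ by Lemma~\ref{lem:RS} and Theorem~\ref{th:main}(b).

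For $K=2$ and $B_0=\{1,2\}$, $\{2\}$ or $\{1\}$, the inequalities are those of Theorems~1 and~3 of \cite{TN} with Gaussian inputs.
\end{pf}

The fourth region, in which both primary signals are decoded, is needed. As $g_1^s,g_2^s\to\infty$, the secondary rate in the first three regions tends to zero, while $\mathcal{R}(\emptyset)$ contains the pair $(\frac12\log(1+g_s^sP_s),0)$.

\subsection{The Two-User Interference Channel}
\begin{corollary}
\label{cor:HK}
In a single-antenna two-user Gaussian interference channel, let sender 1 transmit the sum of $K$ layers from independent Gaussian random codebooks. The layer powers may vary with a fixed period $q$. Suppose that the layer rates are positive and satisfy \eqref{eq:inside} for the channel formed by $q$ consecutive uses. Then the rate of sender 1, together with the capacity of sender 2 in the sense of Theorem~\ref{th:main}, lies in the Han--Kobayashi region with Gaussian inputs, coded time sharing and power control.
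\end{corollary}
\begin{pf}
Regard the layers as $K$ primary users and the $q$ uses as parallel subchannels. By Proposition~\ref{prop:block}, diagonal $V$ and $P$ are optimal. Merge the layers in $B_0$ into a private signal of sender 1, and the other layers into a public signal. Let the time sharing variable be uniform on the $q$ positions. After division by $q$, the fourteen inequalities of \cite[Theorem~3.1]{HK} are among the non-strict forms of \eqref{eq:p1}--\eqref{eq:s4}. They hold for the rates \eqref{eq:ST}.
\end{pf}

\section{Conclusion}
\label{sec:conc}
We determined the capacity of a secondary link that coexists with a multiple access network using long Gaussian random codebooks at rates strictly inside its MAC region. One public and one private Gaussian layer are optimal for any gains, any numbers of antennas and any number of primary users. The secondary receiver can choose which primary signals to decode from the primary rates and received covariances alone. The result does not cover jointly optimized primary encoders, primary rates on the boundary of the MAC region, or the discrete memoryless model of \cite{TN}.

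\appendices
\section{Proof of Lemma \ref{lem:typ}}
\label{app:typ}
\subsection{Energy and Characteristic Functions}
The mean of $\E\|\bc_{ai}\|^2$ over $\mathcal{C}$ is $O(n)$, so \eqref{eq:T1} follows from Markov's inequality.

Property \eqref{eq:T2} is a Euclidean analogue of the fact that random subsets of a finite abelian group have small Fourier coefficients \cite{AR}. Fix $a$ and $i$, and put $m=nr_a$, $M=M_i$ and $r^2=(m+1)\log M$. For $\|\xi\|\ge r$, the expression in \eqref{eq:T2} is at most $4/M$.

The ball $\|\xi\|\le r$ has a net of mesh $1/(2n\sqrt M)$ with at most $(1+4nr\sqrt M)^m=e^{O(n^2)}$ points. At a fixed $\xi$, the value $\widehat{\bc}_{ai}(\xi)$ is an average of $M$ independent variables of modulus one and mean $\widehat{\bg}_{ai}(\xi)$. Hoeffding's inequality for the real and imaginary parts gives
\[
\Pr\big\{|\widehat{\bc}_{ai}(\xi)-\widehat{\bg}_{ai}(\xi)|>n^2/\sqrt M\big\}\le4e^{-n^4/4}.
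\]
With probability tending to one, this event occurs at no point of the net. Under \eqref{eq:T1}, the difference $\widehat{\bc}_{ai}-\widehat{\bg}_{ai}$ is $2n$-Lipschitz for large $n$. Its modulus is then at most $(n^2+1)/\sqrt M$ on the whole ball. This proves \eqref{eq:T2}.

\subsection{Entropy of the Primary Interference}
Property \eqref{eq:T3} is a Gaussian counterpart of the entropy computation in \cite{BEK}. We give a direct proof. Put $\by_A=\sum_{i\in A}\bc_{si}+\bz$. When $\mathcal{C}$ is random, $\by_A$ is Gaussian. Call its density $p_A$, and define
\[
\iota_A=\sum_{i\notin A}\log M_i-\log p_A(\by_A).
\]
This variable has variance $nr_s/2$ and mean $h(\bz)+n[f_s(A,0)+R(\K)]+O(1)$.

Let $p_{\mathcal{C}}$ and $h_{\mathcal{C}}$ be the density and the entropy of $\by_\K$ for fixed $\mathcal{C}$. The density is an average over all message tuples. Condition on the transmitted messages, the transmitted codewords and $\bz$. A tuple that differs from the transmitted one exactly on $A$ contributes $p_A(\by_A)/\prod_iM_i$ to the conditional mean of $p_{\mathcal{C}}(\by_\K)$. There are at most $\prod_{i\in A}M_i$ such tuples. The conditional mean is therefore at most $\sum_Ae^{-\iota_A}$. Jensen's inequality and the variance bound give
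\[
\E h_{\mathcal{C}}\ge\E\min_A\iota_A-K\log2\ge\min_A\E\iota_A-O(\sqrt n).
\]

Let $A$ attain the last minimum and put $u_{\mathcal{C}}=\E[\iota_A\,|\,\mathcal{C}]$. For fixed $\mathcal{C}$ we have $h_{\mathcal{C}}\le\sum_{i\notin A}\log M_i+h(\by_A)\le u_{\mathcal{C}}$. So $u_{\mathcal{C}}-h_{\mathcal{C}}$ is nonnegative with mean $O(\sqrt n)$, and $u_{\mathcal{C}}$ has variance at most $nr_s/2$. The inequalities of Markov and Chebyshev now give \eqref{eq:T3}.

\section{Proof of Lemma \ref{lem:rep}}
\label{app:rep}
It suffices to treat constant $\Omega$. The general case follows by conditioning on $\Omega$ and using concavity of the logarithm. Write $\bz=\bz'+\bz''$, where $\bz'$ and $\bz''$ are independent Gaussian vectors with variances $m/(m+1)$ and $1/(m+1)$ per coordinate.

\subsection{Interference with a Bounded Density}
Let $\bw$ be independent of $(\bc,\bg,\bz'')$, with finite second moment and a density $p\le b$. We show that
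\begin{equation}
\label{eq:flat}
h(\bw+\bz''+\bc)\le h(\bw+\bz''+\bg)+\tfrac32+\log(1+\kappa)+\log b+h(\bw+\bz'').
\end{equation}
Let $p'$, $q_c$ and $q_g$ be the densities of $\bw+\bz''$, $\bw+\bz''+\bc$ and $\bw+\bz''+\bg$. Plancherel's theorem and the hypothesis give
\[
\|q_c-q_g\|_2^2\le\frac\kappa M\|p\|_2^2\le\frac{\kappa b}M=:\theta.
\]
The function $\chi(x)=x\log(1+x/\theta)$ is convex on $[0,\infty)$, and
\[
0\le\chi'(x)=\log(1+x/\theta)+\frac{x}{x+\theta}\le\tfrac32\sqrt{x/\theta}.
\]
By convexity and the Cauchy--Schwarz inequality,
\[
\int\chi(q_c)\ge\int\chi(q_g)-\|\chi'(q_g)\|_2\|q_c-q_g\|_2\ge-h(q_g)-\log\theta-\tfrac32.
\]
On the other hand, $\int\chi(q_c)=-h(q_c)-\log\theta+\int q_c\log(1+\theta/q_c)$. Hence
\[
h(q_c)\le h(q_g)+\tfrac32+\E\log\Big(1+\frac\theta{q_c(\bw+\bz''+\bc)}\Big).
\]
Keeping one term of the mixture $q_c$ gives $q_c(\bw+\bz''+\bc)\ge p'(\bw+\bz'')/M$. Since $p'\le b$, the argument of the last logarithm is at most $(1+\kappa)b/p'(\bw+\bz'')$. This proves \eqref{eq:flat}.

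\subsection{General Interference}
Let $\bw=\bv+\bz'$. Its density $p$ takes values in $(0,1]$, so $J=\lfloor-\log p(\bw)\rfloor$ is a nonnegative integer. Given $J=j$, the density of $\bw$ is at most $b_j=e^{-j}/\Pr\{J=j\}$. Moreover,
\[
\E\log b_J=H(J)-\E J\le H(J)+1-h(\bw).
\]
Apply \eqref{eq:flat} conditionally on $J$ and average. Conditioning on $J$ lowers an entropy by an amount between $0$ and $H(J)$. Therefore
\[
h(\bv+\bc+\bz)\le h(\bv+\bg+\bz)+\tfrac52+\log(1+\kappa)+2H(J)+h(\bv+\bz)-h(\bw).
\]
Data processing gives $I(\bv;\bv+\bz)\le I(\bv;\bw)$, and so
\[
h(\bv+\bz)-h(\bw)\le h(\bz)-h(\bz')=\tfrac m2\log(1+1/m)\le\tfrac12.
\]
Comparison with the geometric distribution gives $H(J)\le1+\log(1+\E J)$. Finally,
\[
\E J\le h(\bw)\le h(\bv+\bz)\le\tfrac m2\log(2\pi e)+\tfrac12\E\|\bv\|^2\le2m+\E\|\bv\|^2.
\]
Combining these bounds proves the lemma.

\section{Proof of Theorem \ref{th:ext}}
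\label{app:ext}
We find $V$ with $0\preceq V\preceq P$, where $P=P_X+\zeta I$ and $\zeta>0$. The theorem then follows by compactness as $\zeta\downarrow0$.

\subsection{Choice of $V$}
For $A\ne\emptyset$ and $B\subseteq\K$ define
\begin{align*}
u_A(V)&=f_p(A,V)-f_p(\emptyset,V)-\tilde f_p(A)+\tilde f_p(\emptyset),\\
v_B(V)&=f_s(B,V)-f_p(\emptyset,V)-\min_{B'}\tilde f_s(B')+\tilde f_p(\emptyset).
\end{align*}
Choose $V$ to maximize the minimum of all these functions over $0\preceq V\preceq P$, and let $\mu$ be the optimal value. We must show that $\mu\ge0$. Call a function \emph{active} if it equals $\mu$ at $V$.

With this $V$ fixed, put $\Pi(Q)=Q(I+VQ)^{-1}$. This is twice the gradient of $\psi_V(Q)$ with respect to $V$. Write $\Pi^a_A=\Pi(Q_a(A))$ and $\Pi_0=\Pi^p_\emptyset$.

For every feasible $V'$, some active function has a nonpositive derivative in the direction $V'-V$. By the minimax theorem there are weights $w_A,\nu_B\ge0$, of total sum one and supported on the active functions, such that
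\[
\Delta=\sum_Aw_A\Pi^p_A+\sum_B\nu_B\Pi^s_B-\Pi_0
\]
satisfies $\tr\Delta V'\le\tr\Delta V$ whenever $0\preceq V'\preceq P$.

Write $\Delta=\Lambda-\Theta$, where $P^{1/2}\Lambda P^{1/2}$ and $P^{1/2}\Theta P^{1/2}$ are the positive and negative parts of $P^{1/2}\Delta P^{1/2}$. The maximum of $\tr\Delta V'$ is $\tr\Lambda P$. Hence $\tr\Lambda(P-V)+\tr\Theta V=0$. Both terms are nonnegative, so
\begin{equation}
\label{eq:KKT}
\Delta=\Lambda-\Theta,\qquad\Lambda,\Theta\succeq0,\qquad\Lambda(P-V)=0,\qquad\Theta V=0.
\end{equation}

\subsection{Reduction to Nested Sets}
We adapt the uncrossing argument of submodular optimization to show that the sets with $\nu_B>0$ may be taken to be nested. Suppose that $B$ and $B'$ have positive weights and neither contains the other. Both minimize $f_s(\cdot,V)$. By \eqref{eq:logdet}, the function
\[
e(V')=f_s(B,V')+f_s(B',V')-f_s(B\cup B',V')-f_s(B\cap B',V')
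\]
is nonnegative for all symmetric $V'$ with $I+H_sV'H_s^T\succ0$. These matrices form an open neighborhood of $V$, even when $V$ is singular.

Minimality of $B$ and $B'$ forces $e(V)=0$, and $B\cup B'$ and $B\cap B'$ are active too. Since $V$ is a local minimum of $e$, the gradient of $e$ vanishes there:
\[
\Pi^s_B+\Pi^s_{B'}=\Pi^s_{B\cup B'}+\Pi^s_{B\cap B'}.
\]
Moving equal amounts of weight from $B$ and $B'$ to their union and intersection thus preserves $\Delta$. It strictly increases $\sum_B\nu_B|B|^2$. The weight vectors on the active functions that give this $\Delta$ form a compact set, and we choose one that maximizes $\sum_B\nu_B|B|^2$. Its sets $B$ of positive weight are nested.

\subsection{A Monotone Gradient}
The map $Q\mapsto\Pi(Q)$ is a homeomorphism from the positive semidefinite cone onto the convex set
\[
\mathcal{D}=\{\Pi\succeq0:\ V^{1/2}\Pi V^{1/2}\prec I\},
\]
with inverse $Q=\Pi(I-V\Pi)^{-1}$. It preserves the order $\preceq$, because $\Pi^{-1}=Q^{-1}+V$ for $Q\succ0$. Define a function on $\mathcal{D}$ by
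\[
F(\Pi(Q))=I_X(Q)-\psi_V(Q).
\]

\begin{lemma}
\label{lem:mono}
There is a continuous symmetric matrix function $\Gamma$ on $\mathcal{D}$ such that $dF=\frac12\tr(\Gamma\,d\Pi)$ along every segment in $\mathcal{D}$, and:
\begin{enumerate}
\item[(i)] $\Gamma(\Pi')\preceq\Gamma(\Pi)$ whenever $\Pi\preceq\Pi'$;
\item[(ii)] $\tr\Gamma(\Pi)\Lambda\le0$ and $\tr\Gamma(\Pi)\Theta\ge0$ for all $\Pi\in\mathcal{D}$.
\end{enumerate}
\end{lemma}

Part (i) is related to the matrix single crossing property of \cite{BPPS}.

\begin{pf}
We use two known identities \cite{PV,PP,RPD}. Let a finitely supported vector $\mathbf{x}$ be observed as $\by=\mathbf{Q}^{1/2}\mathbf{x}+\bz$ with $\mathbf{Q}\succ0$, and let $\Phi=\Cov(\mathbf{x}\,|\,\by)$ be the random conditional covariance. Then
\[
dI(\mathbf{x};\by)=\tfrac12\tr(\E[\Phi]\,d\mathbf{Q}),\qquad d\,\E[\Phi]=-\E[\Phi\,d\mathbf{Q}\,\Phi].
\]
Apply them to $X$ with $\mathbf{Q}=I_{\bar n}\otimes Q$. Let $\Phi_{tu}$ be the $d\times d$ blocks of $\Phi$, and put $\Xi=\bar n^{-1}\sum_t\E\Phi_{tt}$. Then $dI_X=\frac12\tr(\Xi\,dQ)$. For $dQ\succeq0$ we also have
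\begin{equation}
\label{eq:ric}
d\Xi=-\frac1{\bar n}\sum_{t,u}\E\big[\Phi_{tu}\,dQ\,\Phi_{tu}^T\big]\preceq-\Xi\,dQ\,\Xi,
\end{equation}
by dropping the terms with $u\ne t$ and applying Jensen's inequality to the rest.

Let $G=I+VQ$. Differentiating $\Pi^{-1}=Q^{-1}+V$ gives $dQ=G^T\,d\Pi\,G$. Also $d\psi_V=\frac12\tr(G^{-1}V\,dQ)$. Hence $dF=\frac12\tr(\Gamma\,d\Pi)$ with
\[
\Gamma=G\,\Xi\,G^T-V-VQV.
\]
If $d\Pi\succeq0$, then $dQ\succeq0$, and \eqref{eq:ric} gives
\begin{align*}
d\Gamma&=V\,dQ\,\Xi G^T+G\Xi\,dQ\,V+G\,d\Xi\,G^T-V\,dQ\,V\\
&\preceq-(G\Xi-V)\,dQ\,(G\Xi-V)^T\preceq0.
\end{align*}
This proves (i) for positive definite arguments. Since $X$ is bounded, $I_X$ and $\Xi$ are continuous on the closed cone. Adding a small multiple of $I$ to both ends of a segment and passing to the limit extends (i), and the integrated formula for $dF$, to all of $\mathcal{D}$.

By (i), $\Gamma(\Pi)\preceq\Gamma(0)\preceq P_X-V$. Therefore
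\begin{equation}
\label{eq:Lam}
\tr\Gamma(\Pi)\Lambda\le\tr(P_X-V)\Lambda\le\tr(P-V)\Lambda=0.
\end{equation}
Finally, $\Theta V=0$ gives $\tr\Gamma\Theta=\tr G\Xi G^T\Theta\ge0$.
\end{pf}

Integrating along a segment and using (i), we obtain
\begin{equation}
\label{eq:tan}
F(\Pi')\le F(\Pi)+\tfrac12\tr\Gamma(\Pi)(\Pi'-\Pi)\qquad\text{if }\Pi'\succeq\Pi\text{ or }\Pi'\preceq\Pi.
\end{equation}
Applying \eqref{eq:tan} at a weighted mean of two comparable matrices shows that $F$ is concave on the segment between them. In a totally ordered family, any weighted mean of the first $k$ members lies below the next member. By induction, Jensen's inequality holds for $F$ on every finite totally ordered family.

\subsection{Proof that $\mu\ge0$}
The definitions give $u_A(V)=F(\Pi_0)-F(\Pi^p_A)$ and $v_B(V)\ge F(\Pi_0)-F(\Pi^s_B)$. The weights are supported on active functions, so it suffices to prove
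\begin{equation}
\label{eq:goal}
\sum_Aw_AF(\Pi^p_A)+\sum_B\nu_BF(\Pi^s_B)\le F(\Pi_0).
\end{equation}
Put $\nu=\sum_B\nu_B$, $\Gamma_0=\Gamma(\Pi_0)$ and $D=\sum_Aw_A(\Pi_0-\Pi^p_A)$. Every $\Pi^p_A$ satisfies $\Pi^p_A\preceq\Pi_0$. Thus $D\succeq0$, and \eqref{eq:tan} gives
\begin{equation}
\label{eq:half}
\sum_Aw_AF(\Pi^p_A)\le(1-\nu)F(\Pi_0)-\tfrac12\tr\Gamma_0D.
\end{equation}

\begin{itemize}
\item If $\nu=0$, then $-D=\Lambda-\Theta$ by \eqref{eq:KKT}. Lemma~\ref{lem:mono}(ii) gives $-\tr\Gamma_0D\le0$, so \eqref{eq:half} proves \eqref{eq:goal}.

\item If $\nu>0$, put $\bar\Pi=\nu^{-1}\sum_B\nu_B\Pi^s_B$. Then \eqref{eq:KKT} reads
\[
\bar\Pi+\Theta/\nu=\Pi_0+D/\nu+\Lambda/\nu=:\Pi^*.
\]
The matrix $\Pi^*$ plays the role of an enhanced channel in the sense of \cite{WSS}. It lies in $\mathcal{D}$, because $\bar\Pi\in\mathcal{D}$ and $\Theta V=0$. So does $\Pi_0+D/\nu$, which lies between $0$ and $\Pi^*$. We now have
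\[
\frac1\nu\sum_B\nu_BF(\Pi^s_B)\le F(\bar\Pi)\le F(\Pi^*)\le F(\Pi_0+D/\nu)\le F(\Pi_0)+\frac1{2\nu}\tr\Gamma_0D.
\]
The first step is Jensen's inequality, which applies because nested sets $B$ give totally ordered matrices $\Pi^s_B$. The second and third steps follow from Lemma~\ref{lem:mono}(ii), by integrating in the directions $\Theta$ and $\Lambda$. The last step is \eqref{eq:tan}. Multiplying by $\nu$ and adding \eqref{eq:half} proves \eqref{eq:goal}.
\end{itemize}
Theorem~\ref{th:ext} follows.

\subsection{Proof of Proposition \ref{prop:block}}
Let $P_X^\flat$ be the block diagonal part of $P_X$. It has the same trace as $P_X$. All $Q_a(A)$ are block diagonal, so Fischer's determinant inequality shows that \eqref{eq:maxent} holds with $P_X^\flat$ in place of $P_X$.

Repeat the proof above with $P=P_X^\flat+\zeta I$, maximizing only over block diagonal $V$. Then $\Delta$, $\Lambda$ and $\Theta$ are block diagonal. The value $\tr\Lambda P$ is attained by a block diagonal $V'$, so \eqref{eq:KKT} still holds. The relation between $P$ and $P_X$ was used only in \eqref{eq:Lam}, which remains true because $\tr P_X\Lambda=\tr P_X^\flat\Lambda$. Thus \eqref{eq:e1} and \eqref{eq:e2} hold for a block diagonal $V$ with $0\preceq V\preceq P_X^\flat$.

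The converse of Section~\ref{sub:conv}, with $P=P_X^\flat$, now gives Theorem~\ref{th:main}(b) with the restricted maximum in place of $C$. By Theorem~\ref{th:main}(a), the two maxima are equal.

\end{document}
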